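# The Detection Boundary for Spectral Breaks across the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ independent Gaussian observations of dimension about $yn$ whose covariance is a finite-rank perturbation of the identity. One spiked eigenvalue jumps at an unknown time. Its mean over time is $1+\theta$ and its standard deviation over time is $|\Delta|$. For every bounded sequence $\theta=\theta_n\ge0$, we determine how large the break must be for any test to detect it. Below the phase transition the boundary is $\Delta^2=y-\theta^2$, and the constant is sharp as soon as $y-\theta^2\gg n^{-1/3}$. In the critical window the boundary is $|\Delta|\asymp n^{-1/6}$. Above the window it is $|\Delta|\asymp n^{-1/2}(1-y/\theta^2)^{-1}$. One test attains all three boundaries. It is valid in finite samples and needs neither the values of the spikes nor a preliminary sample.

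For a single spike we also find the limit of the likelihood ratio at and above the transition. Above the window, a CUSUM of squared principal component scores is efficient. Inside it, the limit experiment is non-Gaussian. It consists of the spectrum of the stochastic Airy operator and an infinite GOE matrix, spiked by the boundary values of the eigenfunctions of that operator.

MSC2020 subject classifications: Primary 62H15, 60B20; secondary 62B15.

## 1 Introduction

In principal component analysis, the spiked eigenvalues of the covariance measure the strength of the signal. Whether they stay constant over time is therefore a basic question. It is delicate when the dimension is proportional to the sample size, because a spike produces an outlying sample eigenvalue only above the threshold of Baik, Ben Arous and Péché [2].

Dörnemann and Paul [11] studied this question through the sequential covariance matrices $S_{n,t}=n^{-1}\sum_{i\le nt}x_ix_i^\top$. They proved a functional limit theorem for the outliers and derived tests that are consistent against fixed alternatives. These tests require the null spikes to be known, or estimated from a second sample. They also require each spike to produce an outlier in the shortest subsample used. This leaves open how small a detectable break can be, what happens for weak spikes, and which statistics carry the information. We answer these questions in the Gaussian model.

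### 1.1 Related literature on spiked models and change-point problems

Minimax results for covariance change points are given in [21, 26]. They hold up to constant or logarithmic factors and do not resolve the phase transition. Two-sample tests for a supercritical spike appear in [28], and online spectral tests in [3]. CUSUM statistics of squared scores are familiar for strong factors and functional data [14, 1].

For identically distributed data, the likelihood theory of a spike is developed in [23, 17] below the threshold and in [10] above it. The critical eigenvalue limit for real data is due to Bloemendal and Virág [7]. Critical eigenvector overlaps are studied in [4, 5].

For heterogeneous samples, Hong, Fessler and Balzano [15] found the optimal weights for PCA; see [20] for a Wigner analogue. We use these weights. For a *fixed* subcritical spike, our boundary is the one suggested by them and by the truncated second moment method of [25]. That method fails near the threshold, where the second moment relative to pure noise diverges.

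Near the threshold our problem turns out to be governed by the overlap of two samples from a posterior distribution. The corresponding overlap in the spherical Sherrington–Kirkpatrick model was studied by Nguyen and Sosoe [22] near criticality, and by Du and Huang [12, 13] at criticality. The description of the critical Gibbs measure as a conditioned Gaussian sequence, used in Section 5.6, appears for that model in [13].

### 1.2 An overview of the results

1. *The detection boundary.* Theorem 3.1 gives the boundary for every spike strength, in the presence of finitely many other unknown spikes. There are no logarithmic losses and no gaps between the regimes.

2. *The limit experiments.* Theorem 3.2 gives the exact power envelope everywhere above the critical window. Theorem 3.3 gives the limit experiment inside it. In both cases the information is carried by the leading principal component scores of the full sample.

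3. *An adaptive test.* Theorem 4.1 provides one $p$-value that is valid under every constant covariance and tends to zero whenever the break exceeds the boundary.

**Organization.** Section 2 sets up the model, Section 3 states the main results, and Section 4 constructs the test. The proofs are in Section 5, starting with an outline. Section 6 lists auxiliary results. They are proved in Appendix B, with the help of a local law established in Appendix A.

## 2 The spiked covariance model with a break

Fix $M\ge1$ and $t_0\in(0,1/2)$, and let $y=y_n=p/n\to y_\infty\in(0,\infty)$. For $1\le k<n$ put
$$e_i(k)=\begin{cases}\sqrt{(n-k)/k},& i\le k,\\ -\sqrt{k/(n-k)},& i>k,\end{cases}\qquad E_k=\operatorname{diag}(e_1(k),\dots,e_n(k)).$$
Then $\operatorname{tr}E_k=0$ and $\operatorname{tr}E_k^2=n$. We observe independent centered Gaussian vectors $x_1,\dots,x_n\in\mathbb R^{p+M}$ with
$$\operatorname{cov}(x_i)=I+\theta_i\,vv^\top+\sum_{l=2}^M\vartheta_l\,v_lv_l^\top,\qquad \theta_i=\theta+\Delta e_i(k).\tag{2.1}$$
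Here $v,v_2,\dots,v_M$ are orthonormal, and $k\in\mathcal K_n=\{k:t_0\le k/n\le1-t_0\}$. All $\theta_i$ and $\vartheta_l$ lie in a fixed interval $[0,C_0]$. These parameters are unknown and may depend on $n$. Spikes may vanish or coincide, so $M$ is only an upper bound on the rank. With $\tau=k/n$, the jump has size $|\Delta|/\sqrt{\tau(1-\tau)}$. We test $\Delta=0$ against $\Delta\ne0$, and we write
$$\alpha=1+\theta,\qquad d=\Delta/\alpha,\qquad \rho=1-y/\theta^2 .$$

Let $X=(x_1,\dots,x_n)$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $S=n^{-1}XX^\top$. Let $u_j\in\mathbb R^n$ be the corresponding right singular vectors of $X$, with signs chosen by independent fair coins. These are the normalized principal component scores. Define
$$T_{jl}(k)=\sqrt{n/2}\;u_j^\top E_ku_l,\qquad T(k)=(T_{jl}(k))_{j,l}.$$
In particular,
$$T_{jj}(k)=\sqrt{\frac{n}{2\tau(1-\tau)}}\Big(\sum_{i\le k}u_j(i)^2-\tau\Big).$$

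In a basis beginning with $v,v_2,\dots,v_M$ we have $X=\binom ZY$. The $p\times n$ block $Y$ is standard Gaussian, and the first row of $Z$ is $z^\top$, where $z=X^\top v$. Put $c_j=u_j^\top z/|z|$.

Let $\mathbb Q_n$ be the law of $X$ when the frame $(v,v_2,\dots,v_M)$ is uniformly distributed. Let $\mathbb P_n$ be the same law with $\Delta=0$, and let $L_n=d\mathbb Q_n/d\mathbb P_n$. A lower bound for this pair is also a minimax lower bound over the directions.

Constants $c,C>0$ may depend on fixed parameters, but never on $n$. The letter $O$ denotes a Haar orthogonal $n\times n$ matrix independent of everything else, and $\Rightarrow$ denotes weak convergence.

## 3 Main results on the detection boundary

We call a sequence of models *subcritical*, *critical* or *supercritical* if $n^{1/3}(\theta^2-y)$ tends to $-\infty$, stays bounded, or tends to $+\infty$. Every sequence has a subsequence of one of these types. Define
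$$\mathrm{snr}_n=\begin{cases}\Delta^2/(y-\theta^2)&\text{(subcritical)},\\ n^{1/3}\Delta^2&\text{(critical)},\\ n\rho^2\Delta^2/(2\alpha^2)&\text{(supercritical)}.\end{cases}$$

**Theorem 3.1.**

(a) *Suppose that $\limsup\mathrm{snr}_n<1$ in the subcritical case, or that $\limsup\mathrm{snr}_n<\infty$ in the other two cases. Then $\mathbb Q_n$ is contiguous to $\mathbb P_n$, so no test has both error probabilities tending to zero. If $\mathrm{snr}_n\to0$, then $\|\mathbb Q_n-\mathbb P_n\|_{\mathrm{TV}}\to0$.*

(b) *Suppose that $\liminf\mathrm{snr}_n>1$ in the subcritical case, or that $\mathrm{snr}_n\to\infty$ in the other two cases. Then the $p$-value of Section 4 tends to zero in probability, for every choice of the directions.*

We now describe the problem on the boundary, beginning above the window.

**Theorem 3.2.** *Let $M=1$. In the supercritical case, suppose that $\sqrt{n/2}\,\rho d\to\mu\in\mathbb R$. Then, under $\mathbb P_n$,*
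$$\log L_n=\mu\,T_{11}(k)-\mu^2/2+o_{\mathbb P}(1),\qquad T_{11}(k)\Rightarrow N(0,1).$$

For the critical window, put
$$\mathfrak m=(n^{-1/2}+p^{-1/2})^{-2/3}\asymp n^{1/3},\qquad \lambda_+=(1+\sqrt y)^2,\qquad \Lambda_j^{(n)}=\mathfrak m^2y^{-1/2}(\lambda_+-\lambda_j).$$
Let $\mathcal H_\omega=-\partial_x^2+x+2B'(x)$ be the stochastic Airy operator on $\mathbb R_+$ with boundary condition $f'(0)=\omega f(0)$. Here $B'$ is white noise. The quadratic form of $\mathcal H_\omega$ depends on $\omega$ only through the term $\omega f(0)^2$.

We use the following result of Bloemendal and Virág [7, Theorem 1.1]. Almost surely $\mathcal H_\omega$ has simple discrete spectrum $\Lambda_1<\Lambda_2<\dots$. If $M=1$, $\Delta=0$ and $\mathfrak m(1-\theta/\sqrt y)\to\omega$, then $\Lambda^{(n)}\Rightarrow\Lambda$ in finite-dimensional distributions. The convergence holds jointly for several such sequences $\theta$, when the models are coupled by rescaling $z$.

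Let $f_j$ be the normalized eigenfunctions, and let $\zeta_j=\pm f_j(0)$ with independent fair signs. Let $G$ be an independent infinite symmetric matrix with independent entries $G_{jj}\sim N(0,1)$ and $G_{jl}\sim N(0,1/2)$ for $j<l$. Denote by $\mathcal P_\nu$ the law of
$$(\Lambda,\;G+\nu\,\zeta\zeta^\top).$$

**Theorem 3.3.** *Let $M=1$. Suppose that $\mathfrak m(1-\theta/\sqrt y)\to\omega\in\mathbb R$ and $\sqrt{n/2}\,d/\mathfrak m\to\nu\in\mathbb R$. Then $(\Lambda^{(n)},T(k))\Rightarrow\mathcal P_\nu$ under $\mathbb Q_n$, and $\mathcal P_\nu\ll\mathcal P_0$. Under $\mathbb P_n$,*
$$(\Lambda^{(n)},T(k),L_n)\Rightarrow\Big(\Lambda,\,G,\,\frac{d\mathcal P_\nu}{d\mathcal P_0}(\Lambda,G)\Big).$$
*Both limits are in finite-dimensional distributions. The density equals $\lim_{J\to\infty}\mathcal L_J$, where*
$$\mathcal L_J=\mathbb E\Big[\exp\Big\{\nu\sum_{j,l\le J}G_{jl}\zeta_j\zeta_l-\frac{\nu^2}2\Big(\sum_{j\le J}\zeta_j^2\Big)^2\Big\}\,\Big|\,\Lambda,G\Big].$$

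**Remark 3.1.**

1. The limit of $L_n$ in Theorem 3.3 is a function of $(\Lambda,G)$. Hence the convergence holds jointly for finitely many values of $\nu$, and the experiments converge to $(\mathcal P_\nu)_{\nu\in\mathbb R}$ in Le Cam's sense.

2. By Theorem 3.2, a test of asymptotic level $1-\Phi(x)$ has asymptotic power at most $\Phi(|\mu|-x)$. The one-sided test based on $T_{11}(k)$ attains this bound. Not knowing $v$ thus reduces the effective sample size from $n$ to $n\rho^2$.

3. Take $k=n/2$ and a fixed $\rho>1/2$. By the central limit theorem in [24], the estimate of $\theta$ from the largest eigenvalue of one half-sample has asymptotic variance $4\alpha^2/(n(2\rho-1))$. Comparing the two halves therefore has efficiency $(2\rho-1)/\rho^2<1$.

4. Take $k=n/2$, with spike $1.3\sqrt y$ before the break and $0.6\sqrt y$ after it. Every interval $I$ of indices is subcritical, in the sense that $(\sum_{i\in I}\theta_i)^2<p|I|$. Nevertheless $\theta^2+\Delta^2=1.025\,y$, so the break is detectable.

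5. Unlike [11], we assume Gaussian data, nonnegative $\theta_i$ and $\vartheta_l$, and a break in one spike. In the subcritical case we do not determine the limiting power when $\lim\mathrm{snr}_n\in(0,1]$.

## 4 A change-point test for unknown spikes

If the covariance is constant, then $XO$ has the same law as $X$. Every statistic $F$ then yields a valid rotation $p$-value [19],
$$\mathsf p(F)=\mathbb P\big(F(XO)\ge F(X)\mid X\big).$$
We combine two kinds of statistics. The first is the score CUSUM
$$\mathsf C_n=\max_{j\le M}\max_{k\in\mathcal K_n}|T_{jj}(k)|.$$
The law of $\mathsf C_n(XO)$ does not depend on $X$, because $(O^\top u_j)_{j\le M}$ is a uniform frame.

The second kind counts outliers after reweighting the sample. Enumerate the rational points of $\mathbb R\times(0,1)^2$ as $(t_q,\tau_q,\varepsilon_q)$, $q\ge1$. For $1\le j,q\le n$ put
$$s=t_q2^jn^{-1/6},\qquad \bar a=\sqrt{y-(1+\varepsilon_q)s^2},\qquad a_i=\bar a+s\,e_i(\lfloor n\tau_q\rfloor).\tag{4.1}$$
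If the $a_i$ are well defined and nonnegative, let $N_{j,q}$ be the number of eigenvalues of
$$\frac1n\sum_{i=1}^n\frac{a_i}{1+a_i}\,x_ix_i^\top$$
that exceed $y+\bar a$. Otherwise let $N_{j,q}=0$. This matrix is a linear combination of $S_{n,\tau_q}$ and $S_{n,1}$. Finally, set
$$\mathsf p_n=2\min\Big\{\mathsf p(\mathsf C_n),\ \min_{j,q\le n}j(j+1)q(q+1)\,\mathsf p(N_{j,q})\Big\}.$$

**Theorem 4.1.** *If the observations are i.i.d. centered Gaussian with any positive definite covariance, then $\mathbb P(\mathsf p_n\le x)\le x$ for all $x\in[0,1]$. Under the assumptions of Theorem 3.1(b), $\mathsf p_n\to0$ in probability.*

The first assertion follows from the union bound. The second is proved in Section 5.4.

## 5 Proofs of Main Theorems

### 5.1 Outline of the proofs

Near the threshold we compare $\mathbb Q_n$ directly with $\mathbb P_n$, conditionally on $S$. The law of $S$ is asymptotically the same under both hypotheses, so nothing is lost by conditioning. The conditional second moment of $L_n$ is essentially at most the posterior average of $\exp(nd^2r^2/2)$, where $r$ is the overlap of two posterior samples of $z$. In the window $r$ has order $n^{-1/3}$, which explains the rate $n^{-1/6}$. The main work is a tail bound for $r$, given in Theorem 5.1.

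To identify the limit of $L_n$, we exhibit statistics whose limiting likelihood ratio already accounts for the whole second moment. This is the principle behind small subgraph conditioning [16].

It suffices to prove each assertion along a subsequence of an arbitrary subsequence. We therefore assume that bounded deterministic sequences converge. In particular, $\theta\to\theta_\infty$.

### 5.2 Proof of Theorem 3.1(a)

Reveal $v_2,\dots,v_M$ to the statistician. The projections of the data on these vectors have the same law under both hypotheses, and they are independent of the remaining coordinates. We may therefore take $M=1$.

**The case $\theta_\infty^2<y_\infty$.** Let $a$ and $a'$ range over three profiles: $(\theta_i)_i$, the constant $\theta$, and the constant $\theta_\infty$. The model with profile $a$ is $x_i=\sqrt{a_i}\,\xi_iv+\text{noise}$, with independent standard Gaussian $\xi_i$. For small $c>0$, let $F$ be the event that $\sum_ia_ia_i'\xi_i^2\le(1-c)p$ for all pairs $a,a'$. By assumption $\mathbb P(F)\to1$.

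Let $\widetilde L_a$ be the likelihood ratio of this model to pure noise, with the integral over $\xi$ restricted to $F$. The restriction changes it by $o(1)$ in $L^1$. Under pure noise,
$$\mathbb E\,\widetilde L_a\widetilde L_{a'}=\mathbb E\Big[1_F1_{F'}\exp\Big\{v^\top v'\sum_i\sqrt{a_ia_i'}\,\xi_i\xi_i'\Big\}\Big],$$
where $(v',\xi',F')$ is an independent copy of $(v,\xi,F)$. Use $\mathbb Ee^{tv^\top v'}\le e^{t^2/(2p)}$ and then integrate over $\xi'$. This shows that the integrand is bounded in $L^{1+c'}$ for some $c'>0$. Hence $\mathbb Q_n$ is contiguous to pure noise.

If $a$ and $a'$ both tend uniformly to $\theta_\infty$, the exponent converges in law to $\theta_\infty y_\infty^{-1/2}$ times a product of two independent standard normals. Then $\mathbb E(\widetilde L_a-\widetilde L_{a'})^2\to0$. So $\mathbb P_n$ is within $o(1)$ in total variation of the model with constant spike $\theta_\infty$, and so is $\mathbb Q_n$ if $\Delta\to0$. By [23], the model with a fixed spike $\theta_\infty<\sqrt{y_\infty}$ and pure noise are mutually contiguous. Both assertions follow.

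**The remaining cases.** Now $\theta_\infty^2\ge y_\infty$, and the assumptions imply $d\to0$. Put $w=\theta/\alpha$. Under $\mathbb P_n$, the posterior of $v$ has density proportional to $\exp(\frac{nw}2v^\top Sv)$ on the unit sphere. Write $\langle\cdot\rangle$ for the average over independent posterior samples $v,v'$, and define
$$r=v^\top Sv'/\alpha .$$

**Theorem 5.1.** *Let $M=1$, $\theta_\infty^2\ge y_\infty$ and $\delta\in(0,1)$. There is a constant $C$ for which the following holds under $\mathbb P_n$.*

(a) *In the subcritical case, with probability tending to one,*
$$\langle1\{|r|\ge x\}\rangle\le C\exp\Big\{-(1-\delta)\frac{n(y-\theta^2)}{2\alpha^2}x^2\Big\}\quad\text{for all }x\ge0.$$

(b) *In the critical case, with probability at least $1-\delta$ for large $n$, we have $\langle1\{|r|\ge x\}\rangle\le Ce^{-nx^3/C}$ for all $x\ge0$.*

(c) *In the supercritical case, with probability tending to one, the bound in (b) holds for all $x\ge(1+\delta)\rho$.*

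The proof is given in Section 5.3. Take $\ell$, $\ell_0$ and $\widetilde\ell$ from Lemma 6.4. The likelihood ratio of the pair $(X,v)$ is $\ell(X^\top v)$, so $L_n=\langle\ell(X^\top v)\rangle$. Put
$$\widetilde L_n=\langle\widetilde\ell(X^\top v)\rangle,\qquad V_n=\mathbb E_{\mathbb P_n}[\widetilde L_n^2\mid S].$$
The truncation removes an event of vanishing $\mathbb Q_n$-probability, so $\mathbb E_{\mathbb P_n}|L_n-\widetilde L_n|\to0$. By rotation invariance, $V_n$ depends only on the eigenvalues of $S$.

Replacing $X$ by $XO$ preserves $\mathbb P_n$, $S$ and the posterior. Lemma 6.4 therefore gives
$$V_n\le(1+o(1))\big\langle\exp\{(1+o(1))\,nd^2r^2/2\}\big\rangle.\tag{5.1}$$
In the subcritical case, $nd^2/2=\mathrm{snr}_n\cdot n(y-\theta^2)/(2\alpha^2)$. In the critical case, $nd^2/2\le\mathrm{snr}_n\,n^{2/3}$. In the supercritical case, $nd^2/2=\mathrm{snr}_n/\rho^2$. Integrating the tails in Theorem 5.1 gives $V_n=O_{\mathbb P}(1)$ in all three cases. It also gives $V_n\le1+o_{\mathbb P}(1)$ if $\mathrm{snr}_n\to0$. In the supercritical case $n\rho^3\to\infty$, and we obtain more precisely
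$$V_n\le e^{\mathrm{snr}_n}+o_{\mathbb P}(1).\tag{5.2}$$

Given $v$ and $|z|$, the law of $S$ is the same under both hypotheses. The likelihood ratio of $|z|$ is $\ell_0$, which tends to one in probability. Hence
$$\text{the laws of }(S,v)\text{ under }\mathbb P_n\text{ and }\mathbb Q_n\text{ differ by }o(1)\text{ in total variation.}\tag{5.3}$$
For any event $A$ and any $K>0$, Cauchy–Schwarz now gives
$$\mathbb Q_n(A)\le\sqrt{K\,\mathbb P_n(A)}+\mathbb P_n(V_n>K)+o(1).$$
This proves contiguity.

By (5.3) we also have $\mathbb E_{\mathbb P_n}[\widetilde L_n\mid S]\to1$ in probability. If $\mathrm{snr}_n\to0$, it follows that $\mathbb E_{\mathbb P_n}[(\widetilde L_n-1)^2\mid S]\to0$ in probability. Then $L_n\to1$ in probability, and the total variation distance tends to zero. ∎

### 5.3 Proof of Theorem 5.1

We use the notation $\Gamma,\gamma,\kappa,m_*,\sigma_j$ of Lemma 6.2. We may assume that $\delta$ is small, and it suffices to prove the bounds with a fixed multiple of $\delta$. Put $b=\sqrt w\,v$ and $b'=\sqrt w\,v'$. Then
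$$\theta r=\Gamma(w)\,q-q',\qquad q=b^\top b',\qquad q'=b^\top(\Gamma(w)-S)b'.\tag{5.4}$$

In cases (a) and (c), let $h=|w-m_*|\asymp|\theta^2-y|$ and $\eta=\delta h$. Then $nh^3\to\infty$. In case (b), let $h=\eta=Kn^{-1/3}$. Choose $K\ge1$ so large that $|w-m_*|\le h$, that $\kappa(m_*)\le h$, and that the event in Lemma 6.2 has probability at least $1-\delta/2$. In all cases we work on that event. Put
$$m_2=m_*-\eta,\qquad x_0=w-m_*/2\ge c,\qquad H=\begin{cases}1&\text{in case (a)},\\ nh^3&\text{in cases (b), (c)}.\end{cases}$$
Since $w\ge m_*-o(1)$, Lemma 6.2(iii), applied with an arbitrarily small fixed value of $\eta$, also gives
$$\Gamma(w)\le\gamma(m_*)+o_{\mathbb P}(1).\tag{5.5}$$

**Step 1: a change of measure.** Let $\xi_m\sim N(0,n^{-1}(\Gamma(m)-S)^{-1})$, so that $\mathbb E|\xi_m|^2=m$. The posterior of $b$ is the law of $\xi_w$ conditioned on $|\xi_w|^2=w$. Let $f$ be the density of $|\xi_w|^2$ at $w$.

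Each $\sigma_j(m)$ increases in $m$, their sum is $m$, and $\kappa(w\wedge m_2)\asymp h$. Lemmas 6.3(i) and 6.2(i) therefore yield
$$f^{-2}\le C\sum_j\sigma_j(w)^2\le C\Big\{\frac1{nh}+(w-m_2)_+^2\Big\}\le\frac{CH}{nh}.$$

Let $0\le x\le x_0$. Consider any centered Gaussian pair $(\xi,\xi')$ whose covariance is at least half that of two independent copies of $\xi_{w-x}$. Put $m=(w-x)\wedge m_2$. Then $(\xi,\xi')$ is the sum of a pair of independent copies of $\xi_m/\sqrt2$ and an independent Gaussian shift. Condition on the shift and apply Lemmas 6.2(ii) and 6.3(ii). The joint density $\widetilde f$ of $(|\xi|^2,|\xi'|^2)$ at $(w,w)$ then satisfies
$$\widetilde f\le Cn|\Gamma'(m)|\le Cn(h+x).$$
Let $\mathcal R$ be the ratio of the density of $(\xi,\xi')$ to that of two independent copies of $\xi_w$. Integration over the product of the two spheres gives
$$\langle\mathcal R(b,b')\rangle=\widetilde f/f^2\le CH(1+x/h).\tag{5.6}$$

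**Step 2: two choices of the pair.** Put $\mathcal F(m)=\frac n2m\Gamma(m)-\frac12\log\det(\Gamma(m)-S)$, so that $\mathcal F'=\frac n2\Gamma$. Up to a factor depending only on $n$ and $p$, the density of $\xi_m$ at $b$ is
$$\exp\Big\{\tfrac n2b^\top Sb-\tfrac n2\Gamma(m)(|b|^2-m)-\mathcal F(m)\Big\}.$$
First take the pair $(\xi_{w+x}\pm\xi_{w-x})/\sqrt2$, with independent summands. We have $|b\pm b'|^2/2=w\pm q$. Hence
$$\mathcal R=\exp\Big\{\frac n2D(x)(q-x)+\frac n2\int_0^xD(s)\,ds\Big\},\qquad D(s)=\Gamma(w-s)-\Gamma(w+s).$$
The function $D$ is nonnegative and increasing. By (5.6) and the symmetry of $q$,
$$\langle1\{|q|\ge x\}\rangle\le CH(1+x/h)\exp\Big\{-\frac n2\int_0^xD(s)\,ds\Big\},\qquad0\le x\le x_0.\tag{5.7}$$

Next take the pair $((1-t)^{-1/2}\xi_w\pm(1+t)^{-1/2}\xi_w')/\sqrt2$, where $|t|\le1/2$ and $\xi'_w$ is an independent copy of $\xi_w$. Then $\mathcal R=(1-t^2)^{(p+1)/2}e^{ntq'}$. By (5.6) with $x=0$, we get $\langle e^{ntq'}\rangle\le CHe^{Cnt^2}$. Since $|q'|\le\Gamma(w)\le C$, it follows that
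$$\langle1\{|q'|\ge x\}\rangle\le CHe^{-cnx^2},\qquad x\ge0.\tag{5.8}$$
By (5.4) and (5.5), with probability tending to one,
$$|r|\ge x\quad\Longrightarrow\quad|q'|\ge\delta\theta x\ \text{ or }\ |q|\ge(1-2\delta)\theta x/\gamma(m_*).\tag{5.9}$$

**Step 3: case (a).** Here $h=m_*-w\to0$ and $\kappa(m)=(1+O(m_*-m))\gamma''(m_*)(m_*-m)$. For $s$ at most a small constant $s_0$, Lemma 6.2(i) gives
$$D(s)\ge(1-2\delta)\gamma''(m_*)\int_{(h-s)\vee\delta h}^{h+s}t\,dt\ge2(1-4\delta)\kappa(w)s.$$
For $s\ge s_0$ we have $D(s)\ge D(s_0)\ge c$. The last bound therefore persists up to $x_0$, because $\kappa(w)\to0$. Since $n\kappa(w)h^2\to\infty$, the factor $1+x/h$ in (5.7) can be absorbed in the exponent. Thus, for $x\le x_0$,
$$\langle1\{|q|\ge x\}\rangle\le C\exp\{-(1-5\delta)\,n\kappa(w)x^2/2\}.$$
This also holds for $x>x_0$, because $|q|\le1$ and (5.7) at $x_0$ is $O(e^{-cn})$. Finally, $\kappa(w)=(y-\theta^2)/w^2$ and $\gamma(m_*)=\alpha^2+o(1)$. So (5.8) and (5.9) give (a).

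**Step 4: cases (b) and (c).** Put $x_1=(w-m_*)_++\eta\in[h,2h]$, so that $w-x_1\le m_2$. For $x_1\le s\le x_0$,
$$D(s)\ge\frac12\int_{w-s}^{w-x_1}\kappa(m)\,dm\ge c(s-x_1)^2 .$$
For $(1+\delta)x_1\le x\le x_0$, the right side of (5.7) is therefore at most $Cnx^3e^{-cnx^3}\le Ce^{-cnx^3/2}$. By monotonicity and $|q|\le1$, the bound extends to $x>x_0$ with a smaller $c$. For $ch\le x\le C$, the right side of (5.8) obeys a bound of the same form.

In case (c),
$$h=\frac{\theta^2-y}{\alpha(y+\theta)},\qquad\gamma(m_*)=\frac{\alpha(y+\theta)}\theta,\qquad\text{so}\qquad\frac{\gamma(m_*)h}\theta=\rho.$$
Hence (5.9) gives the claim for $x\ge(1+5\delta)\rho$. In case (b) it gives the claim for $x\ge Ch$. For smaller $x$, the claim in (b) is trivial after enlarging $C$. ∎

### 5.4 Proof of Theorems 4.1 and 3.1(b)

**The supercritical case.** By Lemmas 6.5(i) and 6.6,
$$\Big|\sum_{j\le M}T_{jj}(k)\Big|\ge(1-o_{\mathbb P}(1))\sqrt{\mathrm{snr}_n}-O_{\mathbb P}(1)\to\infty.$$
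On the other hand, $\mathsf C_n(XO)$ is tight. To see this, represent each $O^\top u_j$ as a normalized Gaussian vector and apply Kolmogorov's maximal inequality. Hence $\mathsf p(\mathsf C_n)\to0$ in probability.

**The other two cases.** Put $s_*=\sqrt{y-\theta^2}$ in the subcritical case and $s_*=(n^{-1/6}|\Delta|)^{1/2}$ in the critical case. Then $|\Delta|\ge(1+\delta)s_*$ for some $\delta>0$. Also $j=\lfloor\log_2(n^{1/6}s_*)\rfloor\to\infty$.

Fix $\delta'>0$ much smaller than $\delta$ and $t_0$. Along a subsequence we can fix rationals $t_q$ and $\tau_q$ such that the number $s$ in (4.1) has the sign of $\Delta$ and
$$1-2\delta'\le|s|/s_*\le1-\delta',\qquad|\tau_q-k/n|\le\delta'.$$
Let $\varepsilon_q\in(0,\delta')$, so that $(1+\varepsilon_q)s^2\le s_*^2$. In the subcritical case we then have $\bar a\ge\theta$, and
$$\min_i s\,e_i(\lfloor n\tau_q\rfloor)\ge\min_i\Delta e_i(k)\ge-\theta.$$
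In the critical case $s\to0$ and $\bar a\theta=y-O(s_*^2)$. In both cases the $a_i$ are nonnegative and bounded.

We apply Lemma 6.1 with $w_i=a_i/(1+a_i)$ and $m=1$. Then $\gamma(1)=y+\bar a$ and $\kappa(1)=\varepsilon_qs^2$. For the data $X$, the breaking spike has
$$\beta_1=\bar a\theta+(1-O(\delta'))\,s\Delta-y\ge\delta s_*^2/2.$$
For the rotated data $XO$, it has
$$\beta_1=\bar a\theta-y\le\tfrac12(\bar a^2+\theta^2)-y\le-s^2/3.$$
The other spikes have $\beta_l=\bar a\vartheta_l-y$ for both $X$ and $XO$.

Let $\varepsilon_q$ range over $M$ distinct rationals in $(0,\delta')$. The resulting values of $\bar a$ are separated by $cs^2$. For small $c'$, each $l\ge2$ therefore satisfies $|\beta_l|<c's^2$ for at most one of these values. Along a further subsequence, one fixed $\varepsilon_q$ gives $|\beta_l|\ge c's^2$ for all $l\ge2$.

Lemma 6.1 with $\eta=cs^2$ now shows that $N_{j,q}(X)=N_{j,q}(XO)+1$, outside an event of probability $C(ns^6)^{-1/2}\le C8^{-j}$. Thus $\mathbb E\,\mathsf p(N_{j,q})\le C8^{-j}$. Since $q$ is fixed, $\mathbb E\,\mathsf p_n\le Cj^28^{-j}\to0$. ∎

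### 5.5 Proof of Theorem 3.2

By Lemmas 6.5(ii) and 6.6, $T_{11}(k)$ converges to $N(0,1)$ under $\mathbb P_n$ and to $N(\mu,1)$ under $\mathbb Q_n$. Let $(T,L,V)$ be a subsequential limit of $(T_{11}(k),\widetilde L_n,V_n)$ under $\mathbb P_n$.

For continuous $\varphi\ge0$ with compact support, Fatou's lemma gives
$$\mathbb E[L^2\varphi(V)]\le\lim\mathbb E[V_n\varphi(V_n)]=\mathbb E[V\varphi(V)].\tag{5.10}$$
Hence $\mathbb EL^2\le e^{\mu^2}$ by (5.2). Contiguity and Le Cam's third lemma give $\mathbb E[L\mid T]=e^{\mu T-\mu^2/2}$. This variable already has second moment $e^{\mu^2}$, so it equals $L$. ∎

### 5.6 Proof of Theorem 3.3

Put $\zeta_j^{(n)}=\sqrt{\mathfrak m/(n\alpha)}\;u_j^\top z$. Steps 1 to 3 take place under $\mathbb P_n$.

**Step 1: convergence of $(\Lambda^{(n)},\zeta^{(n)})$.** Change the spike to $\theta'$ by rescaling $z$, and put $\omega'=\mathfrak m(1-\theta'/\sqrt y)$. The Gram matrix $X^\top X$ is affine in $\omega'$. Hence $\sum_{i\le j}\Lambda_i^{(n)}$ is concave in $\omega'$, and its derivative at $\theta'=\theta$ is $\sum_{i\le j}(\zeta_i^{(n)})^2$.

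By the result quoted from [7], these concave functions converge jointly in finite-dimensional distributions. The eigenvalues of $\mathcal H_\omega$ are simple, and $f(0)^2$ is a form-bounded perturbation. First-order perturbation theory [18, Chapter VII, §4] gives $\partial_\omega\Lambda_i=f_i(0)^2$. The derivative of a concave function lies between its difference quotients, so the derivatives converge as well. The signs are independent and fair. Therefore
$$(\Lambda^{(n)},\zeta^{(n)})\Rightarrow(\Lambda,\zeta).$$

**Step 2: convergence of the posterior.** Let $\pi_n$ be the law of $\zeta^{(n)}$ given $S$. It is the law of $(\sqrt{\mathfrak m\lambda_j/\theta}\,b_j)_j$, where the $b_j\sim N(0,\sigma_j(w))$ are independent and then conditioned on $\sum_j(b_j^2-\sigma_j(w))=0$. Define
$$\chi_j=n^{2/3}(\lambda_j-\lambda_+),\qquad\chi_0=n^{2/3}(\Gamma(w)-\lambda_+),\qquad x_K=n^{2/3}\big(\gamma(m_*-Kn^{-1/3})-\lambda_+\big),$$
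$$s_j=n^{1/3}\sigma_j(w)=\frac1{\chi_0-\chi_j},\qquad s_{K,j}=\frac1{x_K-\chi_j}.$$
We pad the sequences $s$ and $s_K$ with zeros. The deterministic quantities $x_K$ and $n^{1/3}(w-m_*)$ converge as $n\to\infty$.

Apply Lemma 6.2 with $\eta=Kn^{-1/3}$ and with half this value. For large $K$, with probability at least $1-CK^{-3/2}$,
$$x_K\ge\chi_0,\qquad\sum_js_{K,j}^2\le\frac CK,\qquad\Big|\sum_j(s_j-s_{K,j})-K-n^{1/3}(w-m_*)\Big|\le\frac C{\sqrt K}.\tag{5.11}$$
Here $C$ does not depend on $K$. The third inequality is Lemma 6.2(iii), and it implies the first. The second comes from Lemma 6.2(i).

It follows that $\chi_0\in(\chi_1,x_K]$ and $\|s\|_2$ are tight. If $\chi_J\le2\chi_1-x_K$, then $s_j\le2s_{K,j}$ for all $j\ge J$. Since $\Lambda_J\to\infty$ as $J\to\infty$, we conclude that
$$\sum_{j>J}s_j^2\to0\quad\text{in probability, as }n\to\infty\text{ and then }J\to\infty.\tag{5.12}$$
Thus $s$ is tight in $\ell^2$. Pass to a subsequence along which $(\Lambda^{(n)},\zeta^{(n)},\chi_0,s,V_n)$ converges in law. We keep the letters $\chi_j$ and $s_j$ for the limits, and write $V$ for the limit of $V_n$. In the limit, $s_j=(\chi_0-\chi_j)^{-1}\in(0,\infty)$, and $\chi_j$ is a constant multiple of $\Lambda_j$ for $j\ge1$.

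We claim that $\chi_0$ is a function of $\Lambda$. On $\{x_K\ge\chi_0\}$, the sum
$$\sum_j(s_j-s_{K,j})=\sum_j\frac{(x_K-\chi_0)s_j^2}{1+(x_K-\chi_0)s_j}$$
is continuous in $(s,\chi_0,x_K)$. So the first and third inequalities in (5.11) pass to the limit. Let $\chi_0$ and $\chi_0'$ be conditionally independent copies given $\Lambda$. Subtract their third inequalities and let $K\to\infty$. This gives
$$\sum_j\Big(\frac1{\chi_0-\chi_j}-\frac1{\chi_0'-\chi_j}\Big)=0 .$$
All terms have the same sign, so $\chi_0=\chi_0'$. This proves the claim.

Let $h_J$ be the density of $\sum_{j>J}s_j(\xi_j^2-1)$, with independent standard normal $\xi_j$. Let $\varphi_s$ be the $N(0,s)$ density. The posterior density of $(n^{1/6}b_j)_{j\le J}$ at $(t_j)_{j\le J}$ is
$$h_0(0)^{-1}\,h_J\Big(\sum_{j\le J}(s_j-t_j^2)\Big)\prod_{j\le J}\varphi_{s_j}(t_j).$$
If $s$ converges in $\ell^2$ to a strictly positive sequence, each $h_J$ converges uniformly. Indeed, the characteristic functions converge, and three of their factors supply an integrable bound. Also $h_0(0)\ge c/\|s\|_2$ by Lemma 6.3(i).

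Hence $\pi_n$ converges, jointly with the other variables, to a measure $\pi$ determined by $s$, and thus by $\Lambda$. Now pass to the limit in
$$\mathbb E\big[\varphi(\Lambda^{(n)},V_n)\psi(\zeta^{(n)})\big]=\mathbb E\Big[\varphi(\Lambda^{(n)},V_n)\int\psi\,d\pi_n\Big]$$
for bounded continuous $\varphi$ and $\psi$. This identifies $\pi$ as the law of $\zeta$ given $(\Lambda,V)$, and hence also given $\Lambda$.

**Step 3: the leading coordinates exhaust the overlap.** For two independent samples from $\pi_n$ we have $\mathfrak mr=\sum_j\zeta_j\zeta_j'$. Weighting a chi-square density with one degree of freedom by its argument gives the density with three degrees of freedom. Adding an independent variable cannot increase the supremum of a density. Therefore, uniformly in $j$,
$$\langle b_j^2\rangle\le\sigma_j(w)\,\frac{\sup h_0}{h_0(0)}=O_{\mathbb P}(1)\,\sigma_j(w).$$
By sign symmetry,
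$$\Big\langle\Big(\sum_{j>J}\zeta_j\zeta_j'\Big)^2\Big\rangle=\sum_{j>J}\langle\zeta_j^2\rangle^2\le O_{\mathbb P}(1)\sum_{j>J}s_j^2.\tag{5.13}$$

The exponent in (5.1) equals $(\nu^2+o(1))(\mathfrak mr)^2$. By Theorem 5.1(b), capping $|\mathfrak mr|$ at a large constant changes the right side of (5.1) by an amount that is small in probability. The capped integrand is a bounded Lipschitz function of $\mathfrak mr$. By (5.12) and (5.13), we may then replace $\mathfrak mr$ by $\sum_{j\le J}\zeta_j\zeta_j'$ for large $J$. Step 2 now yields, almost surely,
$$V\le\sup_JV^{(J)},\qquad V^{(J)}=\iint\exp\Big\{\nu^2\Big(\sum_{j\le J}\zeta_j\zeta_j'\Big)^2\Big\}\,\pi(d\zeta)\,\pi(d\zeta').\tag{5.14}$$

**Step 4: conclusion.** By (5.3), Step 1 and Lemma 6.5(iii),
$$(\Lambda^{(n)},V_n,T(k))\Rightarrow(\Lambda,V,G+\nu\zeta\zeta^\top)\quad\text{under }\mathbb Q_n,$$
with $G$ independent of $(\Lambda,V,\zeta)$. Under $\mathbb P_n$ the same holds with $\nu=0$. Let $L$ be a joint subsequential limit of $\widetilde L_n$ under $\mathbb P_n$. Contiguity, Le Cam's third lemma and the Gaussian shift formula give
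$$\mathbb E\big[L\mid\Lambda,V,(G_{jl})_{j,l\le J}\big]=\mathcal L_J .$$
A Gaussian integration shows that $\mathbb E[\mathcal L_J^2\mid\Lambda,V]=V^{(J)}$. This is nondecreasing in $J$, since $(\mathcal L_J)$ is a martingale. As in (5.10), $\mathbb E[L^2\mid\Lambda,V]\le V<\infty$. Therefore
$$\mathbb E[(L-\mathcal L_J)^2\mid\Lambda,V]\le V-V^{(J)}.$$
By (5.14), $L=\lim_J\mathcal L_J$, which is a function of $(\Lambda,G)$. Le Cam's third lemma identifies it with $d\mathcal P_\nu/d\mathcal P_0$. The limit does not depend on the subsequence. ∎

## 6 Auxiliary Results

The proofs of the following lemmas are in Appendix B. For $W=\operatorname{diag}(w_1,\dots,w_n)$ with $0\le w_i\le1$, put
$$\gamma(m)=\frac ym+\frac1n\sum_i\frac{w_i}{1-mw_i},\qquad\kappa(m)=-\gamma'(m).\tag{6.1}$$
The first lemma counts the outliers of a weighted sample covariance matrix.

**Lemma 6.1.** *Fix $c_0>0$. Let $X=\binom ZY$, where $Z$ is independent of $Y$ and has independent centered Gaussian entries with variances $1+\theta_{li}\in[c_0,1/c_0]$. Let $m\in[c_0,1]$ satisfy $m\max_iw_i\le1-c_0$, and put*
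$$\beta_l=\frac1n\sum_i\frac{w_i\theta_{li}}{1-mw_i}-\frac ym .$$
*Suppose that $0<\eta\le\min(\kappa(m),|\beta_1|,\dots,|\beta_M|)$. With probability at least $1-C(n\eta^3)^{-1/2}$, exactly $\#\{l:\beta_l>0\}$ eigenvalues of $n^{-1}XWX^\top$ exceed $\gamma(m)$. The same holds for $XO$, with each $\theta_{li}$ replaced by $n^{-1}\sum_i\theta_{li}$.*

For the next lemma, take $M=1$, $\Delta=0$ and $W=I$. Then $\gamma(m)=y/m+1/(1-m)$. Put
$$m_*=\frac y{y+\max(\theta,\sqrt y)}.$$
We have $\kappa(m_*)\asymp(\theta^2-y)_+$, and $\kappa(m)\asymp\kappa(m_*)+m_*-m$ on $[m_*/8,m_*]$. For $x>\lambda_1$ let $g(x)=n^{-1}\operatorname{tr}(x-S)^{-1}$, and let $\Gamma:(0,\infty)\to(\lambda_1,\infty)$ be its inverse. The numbers $\sigma_j(m)=\{n(\Gamma(m)-\lambda_j)\}^{-1}$ satisfy
$$\sum_j\sigma_j(m)=m,\qquad\sum_j\sigma_j(m)^2=\frac1{n|\Gamma'(m)|}.$$

**Lemma 6.2.** *Fix $\delta\in(0,1/2)$ and $c_0>0$. Let $\eta>0$ satisfy $c_0\kappa(m_*)\le\eta\le m_*/4$, and put $m_2=m_*-\eta$. With probability at least $1-C(n\eta^3)^{-1/2}$, the following hold.*

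(i) *$|\Gamma'(m)/\gamma'(m)-1|\le\delta$ for all $m\in[m_*/4,m_2]$.*

(ii) *$\sigma_1(m)^2\le\frac14\sum_j\sigma_j(m)^2$ for the same $m$.*

(iii) *$\gamma(m_2)>\lambda_1$ and $|g(\gamma(m_2))-m_2|\le C(n\eta)^{-1/2}$.*

The next lemma controls the effect of conditioning a Gaussian vector on its norm.

**Lemma 6.3.** *Let $\xi$ be a nondegenerate centered Gaussian vector of dimension at least three. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of its covariance, and put $\varsigma^2=\sum_j\sigma_j^2$.*

(i) *The density of $|\xi|^2$ at its mean is at least $c/\varsigma$, with $c$ universal.*

(ii) *If $\sigma_1^2\le\varsigma^2/4$, then for every vector $a$ the density of $|\xi+a|^2$ is at most $1/(2\varsigma)$.*

Let $\ell$ be the density of $N(0,\alpha(I+dE_k))$ relative to $N(0,\alpha I)$ on $\mathbb R^n$. Put $t(z)=|z|^2/(n\alpha)$, and let $\ell_0(t)$ be the average of $\ell$ over the sphere $\{t(z)=t\}$.

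**Lemma 6.4.** *Suppose that $d\to0$. There is a sequence $A_n\to\infty$ such that $\ell_0\to1$ uniformly on $I_n=[1-A_n/\sqrt n,\,1+A_n/\sqrt n]$. Moreover, $\widetilde\ell(z)=\ell(z)1\{t(z)\in I_n\}$ satisfies, uniformly in $z$ and $z'$,*
$$\mathbb E\,\widetilde\ell(Oz)\widetilde\ell(Oz')\le(1+o(1))\exp\Big\{(1+o(1))\frac{nd^2}2\Big(\frac{z^\top z'}{n\alpha}\Big)^2\Big\}.$$

The last two lemmas concern the scores in model (2.1).

**Lemma 6.5.** *Fix $J$, and put $T^\circ_{jl}=T_{jl}(k)-\sqrt{n/2}\,d\,c_jc_l$ for $j,l\le J$.*

(i) *We have $T^\circ=O_{\mathbb P}(1)$.*

(ii) *If $M=1$, $d\to0$ and $c_1^2$ converges in probability to a constant, then $T_{11}^\circ\Rightarrow N(0,1)$.*

(iii) *If $M=1$ and $c_1,\dots,c_J\to0$ in probability, then the law of $T^\circ$ given $(\lambda_j,c_j)_{j\ge1}$ converges in probability to that of $(G_{jl})_{j,l\le J}$.*

**Lemma 6.6.** *In the supercritical case, $\sum_{j\le M}c_j^2\ge(1-o_{\mathbb P}(1))\rho$. If $M=1$, then $c_1^2/\rho\to1$ in probability.*

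## Appendix A. A local law on the real axis

We need resolvent estimates that lose no power of $n$ and no logarithm at the spectral edge. The following result may be useful elsewhere, so we state it for general weights. Working with the inverse of the Stieltjes transform is borrowed from the barrier method [6]. Integration by parts was used to obtain optimal local laws for $\beta$-ensembles in [8].

Let $B=n^{-1/2}YW^{1/2}$. For $m>0$, let $\Gamma_0(m)>\|BB^\top\|$ solve $\operatorname{tr}(\Gamma_0(m)-BB^\top)^{-1}=nm$. Put
$$R=(\Gamma_0(m)-BB^\top)^{-1},\qquad\widetilde R=I_n+B^\top RB.$$
The functions $\gamma$ and $\kappa$ are those in (6.1).

**Theorem A.1.** *Fix $c_0,\delta\in(0,1/2)$. Let $m_1\in[c_0,1/c_0]$ satisfy $m_1\max_iw_i\le1-c_0$ and $N:=n\kappa(m_1)^3>0$. There is an event $\Omega$, depending only on $Y$ and of probability at least $1-CN^{-1/2}$, on which*
$$|\Gamma_0'(m)/\gamma'(m)-1|\le\delta\quad\text{for all }0<m\le m_1.\tag{A.1}$$
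*For $m\in[c_0,m_1]$ we have $\|\widetilde R\|_F^2\le Cn/\kappa(m)$ on $\Omega$. For such $m$ and every deterministic matrix $\Psi$ with $\|\Psi\|\le1$,*
$$\mathbb E\Big[1_\Omega\Big\{(\Gamma_0(m)-\gamma(m))^2+\Big(\tfrac1n\operatorname{tr}\big[(\widetilde R-(I-mW)^{-1})\Psi\big]\Big)^2\Big\}\Big]\le\frac C{(n\kappa(m))^2}.\tag{A.2}$$

*Proof.* We may assume that $N$ exceeds a large constant. Put $H_r=\operatorname{tr}R^r$. Then
$$\Gamma_0'=-n/H_2,\qquad\Gamma_0''=2n^2H_3/H_2^3,\qquad(nm)^2/p\le H_2\le nm\|R\|,$$
and $H_r\le H_2^{r/2}$ for $r\ge2$.

Choose $C_1$ so that $\Omega_0=\{\|BB^\top\|\le C_1\}$ has probability at least $1-e^{-n}$. On $\Omega_0$,
$$y/m\le\Gamma_0\le y/m+C_1,\qquad y/m^2-C_1/m\le|\Gamma_0'|\le y/m^2.$$
Since $\kappa(m)=y/m^2-O(1)$, there is a constant $m_0\le c_0$ such that (A.1) holds on $\Omega_0$, with $\delta/2$, for $m\le m_0$. On $[m_0/2,m_1]$ we have $\kappa\le C$ and $c\le-\kappa'\le C$.

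**Step 1: an estimate at one point.** Fix $m\in[m_0/2,m_1]$. We prove (A.2) with $\Omega$ replaced by
$$\Omega(m)=\Omega_0\cap\{|\Gamma_0'(m)|\ge\kappa(m)/2\}.$$
Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Put
$$\chi=\psi\Big(\frac{\Gamma_0}{2y/m_0+C_1}\Big)\psi\Big(\frac{\kappa H_2}{2n}\Big),\qquad U=n^{-1/2}\chi\,RB\Psi W^{1/2}.$$
These are smooth functions of $Y$, and $\chi=1$ on $\Omega(m)$. On the support of $\chi$,
$$\|B\|\le C,\qquad cn\le H_2\le4n/\kappa,\qquad\|\widetilde R\|_F^2\le CH_2 .$$
Differentiating $\operatorname{tr}R=nm$ and $H_2$ with respect to $Y$ gives
$$H_2\,d\Gamma_0=2\operatorname{tr}(R^2B\,dB^\top),\qquad dH_2=-2H_3\,d\Gamma_0+4\operatorname{tr}(R^3B\,dB^\top).$$
On the support of $\chi$ it follows that $\|\nabla\Gamma_0\|\le Cn^{-1/2}$ and $\|\nabla H_2\|\le Cn^{-1/2}H_2^{3/2}$. Hence $\|\nabla\chi\|\le C(H_2/n)^{1/2}$. Moreover,
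$$d(RB)=R\,dB\,\widetilde R+RB\,dB^\top RB-R^2B\,d\Gamma_0.$$

The derivative $DU$ is thus a sum of four linear maps on $\mathbb R^{p\times n}$:

- The first is $dY\mapsto n^{-1}\chi R\,dY\,W^{1/2}\widetilde R\Psi W^{1/2}$. Its trace is $\chi m\operatorname{tr}(W\widetilde R\Psi)$, and its Frobenius norm is at most $n^{-1}\|R\|_F\|\widetilde R\|_F$.
- The second is $dY\mapsto n^{-1}\chi RBW^{1/2}dY^\top RB\Psi W^{1/2}$. Its Frobenius norm and the modulus of its trace are at most $n^{-1}\|RB\|_F^2$.
- The third has rank one and norm at most $n^{-1/2}\|R^2B\|_F\|\nabla\Gamma_0\|$.
- The fourth has rank one and norm at most $n^{-1/2}\|RB\|_F\|\nabla\chi\|$.

Each of these four bounds is at most $CH_2/n\le C/\kappa$, and so is $\|U\|_F^2$. Gaussian integration by parts gives
$$\mathbb E\big(\operatorname{tr}(Y^\top U)-\operatorname{div}U\big)^2\le\mathbb E\|U\|_F^2+\mathbb E\|DU\|_F^2 .$$
Since $\operatorname{tr}(Y^\top U)=\chi\operatorname{tr}[(\widetilde R-I)\Psi]$, we obtain
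$$\mathbb E\Big[\chi^2\Big(\operatorname{tr}\big[((I-mW)\widetilde R-I)\Psi\big]\Big)^2\Big]\le C/\kappa^2 .$$
Replacing $\Psi$ by $\Psi(I-mW)^{-1}$ bounds the second term in (A.2). The first term is the case $\Psi=I$, because
$$n^{-1}\operatorname{tr}\widetilde R=1-y+m\Gamma_0,\qquad n^{-1}\operatorname{tr}(I-mW)^{-1}=1-y+m\gamma.$$

**Step 2: propagation in $m$.** Since $H_3\le H_2^{3/2}$, the function $|\Gamma_0'|^{-1/2}$ is $\sqrt n$-Lipschitz. For large $N$, so is $\kappa^{-1/2}$ on $[m_0/2,m_1]$.

Suppose that $\Omega_0$ holds and (A.1) fails. Let $m'>m_0$ be the first point at which (A.1) is an equality. Put $h=c(n\kappa(m'))^{-1/2}$ with $c$ small. For $m\in[m'-h,m']$, the event $\Omega(m)$ holds. On this interval, $(\Gamma_0-\gamma)'$ has constant sign and modulus at least $\delta\kappa(m')/2$. The integral of $(\Gamma_0-\gamma)^2$ over the interval is therefore at least $c\kappa(m')^2h^3$. Consequently,
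$$\mathcal J:=\int_{m_0/2}^{m_1}n^{3/2}\kappa(m)^{-1/2}(\Gamma_0(m)-\gamma(m))^2\,1_{\Omega(m)}\,dm\ge c .$$
On the other hand, Step 1 gives
$$\mathbb E\mathcal J\le Cn^{-1/2}\int_{m_0/2}^{m_1}\kappa(m)^{-5/2}\,dm\le CN^{-1/2}.$$
Let $\Omega$ be the event that both $\Omega_0$ and (A.1) hold. By Markov's inequality it has the required probability. It is contained in every $\Omega(m)$, so the remaining assertions follow from Step 1. ∎

## Appendix B. Proofs of Auxiliary Results

*Proof of Lemma 6.1.* Put $N=n\eta^3$, which we may assume is large. Let $m_\pm=m\pm c\eta$. Choose $c$ so small that $\kappa(m_+)\ge\eta/2$, and that replacing $m$ by $m_\pm$ changes each $\beta_l$ by at most $\eta/4$. Apply Theorem A.1 with $m_1=m_+$. Since $|\gamma(m_\pm)-\gamma(m)|\ge c\eta^2$, (A.2) gives
$$\Gamma_0(m_+)<\gamma(m)<\Gamma_0(m_-)$$
outside probability $CN^{-1/2}$. It therefore suffices to count the eigenvalues above $\Gamma_0(m_+)$ and above $\Gamma_0(m_-)$.

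By the Schur complement, each count is the number of positive eigenvalues of the corresponding matrix
$$n^{-1}ZW^{1/2}\widetilde RW^{1/2}Z^\top-\Gamma_0I_M.\tag{B.1}$$
Condition on $Y\in\Omega$. The entries of (B.1) have variance at most $C\|\widetilde R\|_F^2/n^2\le C/(n\eta)$. The conditional mean is diagonal, with entries $n^{-1}\sum_iw_i(1+\theta_{li})\widetilde R_{ii}-\Gamma_0$. By (A.2) and Chebyshev's inequality, (B.1) is within $\eta/2$ of $\operatorname{diag}(\beta_l)$ in norm, outside a further probability $C/N$. This proves the first assertion.

For the second, note that $YO$ is standard Gaussian and independent of $ZO$. Let $\bar Z$ be an independent Gaussian matrix with the averaged variances. Then $ZO$ has the law of
$$(ZZ^\top)^{1/2}(\bar Z\bar Z^\top)^{-1/2}\bar Z .$$
The factor in front of $\bar Z$ is within $c\eta$ of $I_M$, outside probability $C/(n\eta^2)\le C/N$. For small $c$, it changes the matrix (B.1) formed from $\bar Z$ by at most $\eta/4$. ∎

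*Proof of Lemma 6.2.* Put $N=n\eta^3$, assumed large. All statements below hold outside probability $CN^{-1/2}$. Apply Theorem A.1 with $m_1=m_*-\eta/5$ and accuracy $\delta/2$. At $m_1$ we have $\beta_1=\theta/(1-m_1)-y/m_1\le-c\eta$. Lemma 6.1 and (A.2) give
$$\lambda_1\le\gamma(m_1)\le\Gamma_0(m_*-2\eta/5).$$
For $m\in[m_*/8,\,m_*-3\eta/5]$ we have $\kappa(m)\asymp m_*-m$. Integrating (A.1) yields $\Gamma_0(m)-\lambda_1\ge c\kappa(m)^2$.

By interlacing, for $x>\lambda_1$ and $r=1,2$,
$$0\le\operatorname{tr}(x-S)^{-r}-\operatorname{tr}(x-n^{-1}YY^\top)^{-r}\le(x-\lambda_1)^{-r}.$$
Take $x=\Gamma_0(m)$. The case $r=1$ shows that $x=\Gamma(\widetilde m)$ with $0\le\widetilde m-m\le C\eta/N$. In the case $r=2$, the second trace has order $n/\kappa(m)$. The right side is at most $C\kappa(m)^{-4}$, which is smaller by a factor $C/N$. This proves (i) and (ii) at $\widetilde m$. By continuity, the points $\widetilde m$ cover $[m_*/4,m_2]$.

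Finally, (A.2) gives $|\Gamma_0(m_2)-\gamma(m_2)|\le\eta^2N^{-1/2}$. By (A.1), $\gamma(m_2)=\Gamma_0(m)$ for some $m$ with $|m-m_2|\le C\eta N^{-1/2}$. Then $g(\gamma(m_2))=\widetilde m$, which proves (iii). ∎

*Proof of Lemma 6.3.* (i) The variable $Q=(|\xi|^2-\mathbb E|\xi|^2)/(\sqrt2\varsigma)$ has mean zero, variance one and fourth moment at most $15$. Hence $\mathbb EQ_+=\mathbb EQ_-\ge c$. It follows that each of the intervals $[c,C]$ and $[-C,-c]$ has probability at least $c$, for suitable universal constants.

A sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal [27]. The density of $Q$ at zero is therefore at least the smaller of its maxima on these two intervals.

(ii) The characteristic function of $|\xi+a|^2$ has modulus at most $\prod_j(1+4t^2\sigma_j^2)^{-1/4}$. By concavity of the logarithm and $\sigma_j^2\le\varsigma^2/4$, this is at most $(1+t^2\varsigma^2)^{-1}$. Fourier inversion gives the bound. ∎

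*Proof of Lemma 6.4.* For a unit vector $u$, put $\beta(u)=\sum_{i\le k}u(i)^2$. Then
$$\ell(\sqrt{n\alpha t}\,u)=\ell(0)\exp\{\tfrac n2t(a_0+a_1\beta(u))\},\qquad a_1=(1+o(1))\frac d{\sqrt{\tau(1-\tau)}},$$
for some number $a_0$. Thus $(\log\ell_0)''(t)$ is $n^2a_1^2/4$ times the variance of an exponentially tilted $\mathrm{Beta}(k/2,(n-k)/2)$ variable $\beta$.

For $t\in[0,3]$ the tilt is $e^{o(n)}$, so $\beta-\tau\to0$ in probability, uniformly in $t$. The Brascamp–Lieb inequality [9] bounds the variance of a density $e^{-\varphi}$ with $\varphi''>0$ by $\mathbb E[1/\varphi'']$. Here it gives
$$\operatorname{Var}\beta\le\mathbb E\Big[\Big(\frac{k/2-1}{\beta^2}+\frac{(n-k)/2-1}{(1-\beta)^2}\Big)^{-1}\Big]=(1+o(1))\frac{2\tau(1-\tau)}n .$$
Therefore
$$0\le(\log\ell_0)''\le(1+o(1))\,nd^2/2\quad\text{on }[0,3].\tag{B.2}$$

Under both laws, $\sqrt n(t(z)-1)\Rightarrow N(0,2)$. Hence the continuous function $x\mapsto\log\ell_0(1+x/\sqrt n)$ is $o(1)$ at some point of $[-2,-1]$ and at some point of $[1,2]$. Its second derivative is $o(1)$ by (B.2), so it tends to zero uniformly on compact sets. Choose $A_n\to\infty$ so slowly that the convergence is uniform on $[-A_n,A_n]$, that $A_nd\to0$, and that $A_n=o(\sqrt n)$.

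Now let $t(z),t(z')\in I_n$, and let $\bar t$ be their mean. The product $\ell(z)\ell(z')$ depends only on the matrix $zz^\top+z'z'^\top$. Write this matrix as $n\alpha(t_+u_+u_+^\top+t_-u_-u_-^\top)$, with $u_\pm$ orthonormal and
$$t_\pm=\bar t\pm\sqrt{\Big(\frac{z^\top z'}{n\alpha}\Big)^2+\frac{(t(z)-t(z'))^2}4}\in[0,3].$$
After rotation, $(u_+,u_-)$ is a uniform orthonormal pair. On $u_+^\perp$, the quadratic form $\beta$ has eigenvalue $1$ with multiplicity $k-1$, eigenvalue $0$ with multiplicity $n-k-1$, and the further eigenvalue $1-\beta(u_+)$. So $\beta(u_-)$ is stochastically decreasing in $\beta(u_+)$.

Since $t_\pm\ge0$, the two likelihood factors are monotone in the same direction. Chebyshev's association inequality gives
$$\mathbb E\,\ell(Oz)\ell(Oz')\le\ell_0(t_+)\ell_0(t_-).$$
By (B.2), the right side is at most $\ell_0(\bar t)^2\exp\{(1+o(1))nd^2(t_+-\bar t)^2/2\}$. This proves the claim. ∎

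*Proof of Lemma 6.5.* Write $E=E_k$ and $\hat z=z/|z|$, and let $\Pi$ project onto the row space of $Z$. Up to errors $O_{\mathbb P}(n^{-1/2})$,
$$n^{-1}ZEZ^\top=\operatorname{diag}(\Delta,0,\dots,0),\qquad n^{-1}ZZ^\top=\operatorname{diag}(\alpha,1+\vartheta_2,\dots,1+\vartheta_M).$$
Hence $\Pi E\Pi=d\,\hat z\hat z^\top+O_{\mathbb P}(n^{-1/2})$.

Given $Z$, the law of $X^\top X$ is invariant under orthogonal maps that fix the row space pointwise. Condition on $Z$, on the eigenvalues and on the vectors $\Pi u_j$. Then $((I-\Pi)u_j)_{j\le J}$ has the law of $(\sum_lA_{jl}h_l)_{j\le J}$. Here $h_1,\dots,h_J$ is a uniform orthonormal frame in $\ker\Pi$, and $A=(\delta_{jl}-u_j^\top\Pi u_l)^{1/2}$ is a contraction.

Construct the frame from independent Gaussian vectors. The central limit theorem shows that, conditionally, $(\sqrt{n/2}\,h_j^\top Eh_l)\Rightarrow(G_{jl})$. Also $\sqrt n\,\Pi Eh_l=O_{\mathbb P}(1)$. Expanding $u_j^\top Eu_l$ gives (i). It also gives (iii), since in that case $\Pi u_j\to0$ and $A\to I$.

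For (ii), take $J=1$. Then
$$T_{11}^\circ=c_1^2\sqrt{n/2}\,(\hat z^\top E\hat z-d)+c_1\sqrt{2(1-c_1^2)}\,\sqrt n\,\hat z^\top Eh_1+(1-c_1^2)\sqrt{n/2}\,h_1^\top Eh_1 .$$
Since $d\to0$, we have $\sqrt{n/2}\,(\hat z^\top E\hat z-d)\Rightarrow N(0,1)$ and $|E\hat z|\to1$. Conditionally, $\sqrt n\,\hat z^\top Eh_1$ and $\sqrt{n/2}\,h_1^\top Eh_1$ converge to independent standard normals. The squares of the three coefficients sum to one, which proves (ii). ∎

*Proof of Lemma 6.6.* Multiply $z$ by $\sqrt{(1+\theta')/\alpha}$, which changes the time average of the first spike to $\theta'$. Let $F(\theta')$ be the sum of the $M$ largest eigenvalues of the resulting sample covariance matrix. Let $N_{\theta'}(\lambda)$ be the number of these $M$ eigenvalues that exceed $\lambda$. The Gram matrix is affine and increasing in $\theta'$. Hence $F$ is convex, $N_{\theta'}$ increases in $\theta'$, and
$$F'(\theta)=\frac{|z|^2}{n\alpha}\sum_{j\le M}c_j^2=(1+o_{\mathbb P}(1))\sum_{j\le M}c_j^2 .$$

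Put $\phi(x)=(1+x)(1+y/x)$. For $|x-\theta|\le c\rho$, apply Lemma 6.1 with $W=I$ and $m=y/(y+x)$. Then $\gamma(m)=\phi(x)$ and $\kappa(m)\asymp\rho$. If $\bar\theta_l$ is the time average of the $l$th spike, then $\beta_l=(\bar\theta_l-x)(y+x)/x$. So, with probability tending to one, the number of eigenvalues above $\phi(x)$ is $\#\{l:\bar\theta_l>x\}$. For fixed $\delta'>0$, this probability bound is uniform over $x$ at distance at least $\delta'\rho$ from all $\bar\theta_l$.

Take $\theta'=\theta-\delta\rho$ with $\delta$ small. We have
$$F(\theta)-F(\theta')=\int\big(N_\theta(\lambda)-N_{\theta'}(\lambda)\big)\,d\lambda,$$
and the integrand is nonnegative. For $\lambda\in(\phi(\theta'),\phi(\theta))$ outside a deterministic set of relative measure $O(\delta'/\delta)$, it equals one with probability tending to one. Apply Fubini's theorem and Markov's inequality, and let $\delta'\to0$. This gives
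$$F(\theta)-F(\theta')\ge(1-o_{\mathbb P}(1))\big(\phi(\theta)-\phi(\theta')\big).$$
On $[\theta-\delta\rho,\theta+\delta\rho]$ we have $\phi'=(1+O(\delta))\rho$. Convexity and $\delta\to0$ give the lower bound.

If $M=1$, the same counts show that $F(\theta')=\phi(\theta')+o_{\mathbb P}(\rho^2)$ at $\theta'=\theta$ and at $\theta'=\theta+\delta\rho$. Convexity then gives the matching upper bound. ∎
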